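# Sharp Limits on the Torque Variation of a Four Wheeled Mecanum Robot in Finite-Time Rest-to-Rest Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Four Wheeled Mecanum Robot (FWMR) can turn while it travels, so it can brake without reversing its translational torque. Anil, Pandey and Gajbhiye observed that their finite-time controller trades settling time against the total variation (TV) of the torque. We determine how far any controller can improve this trade-off in rest-to-rest motion. We assume ideal rolling, equal viscous wheel friction, no saturation, and a free heading between the prescribed poses. Without friction, their model needs a TV of at least $(6+4\sqrt2)d/T^2$ for distance $d$ and time $T$, and the constant is sharp. When the gyroscopic term is restored, the constant tends to $4$ as $d\to\infty$ for every irrational wheel-to-body inertia ratio $\sigma$, yet it does not improve at $\sigma=1$. For fixed $T$, with or without friction, the excess over the leading term is $d^{5/7+o(1)}$ for almost every $\sigma$. For badly approximable $\sigma$, its exact order is $(d^5/\log d)^{1/7}$. On a route of $N$ legs of length $d\ge1$ and fixed duration, with instantaneous stops, the least TV has order $d+N$ instead of $Nd$. The only exception is the frictionless robot with $\sigma=1$.

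**Keywords:** Nonlinear control; Mobile robots; Total variation; Diophantine approximation

## 1. Introduction

Mecanum platforms carry loads through warehouses and other confined spaces, where they must start and stop often. Arrival time and actuator wear both matter in this work. Wear is commonly measured by the TV of the control signal.

A finite-time backstepping law for the FWMR is proposed in [1]. Its simulations report a smaller TV than an asymptotic law gives, and show that raising the gains shortens the settling time while increasing the TV. No lower bound is given. Input variation is also used to compare finite-time and fixed-time laws numerically in [2]. Computational methods for optimal control with a cost on variation are developed in [3, 4].

The closest analytical result known to us is due to Kaya [5]. For the scalar double integrator, he obtains the optimal rest-to-rest variation $8d/T^2$, with the jumps at the two ends left uncounted. The switching structure of time-optimal differential drive motions is studied in [6]. The exact nonholonomic equations of the FWMR are derived in [7, 8], where they are distinguished from the pseudo-inverse model of the kind used in [1].

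The FWMR is fully actuated, so the double integrator might seem to describe its limits. However, torque variation is measured in a rotating frame. Turning a fixed thrust around in order to brake is familiar from rocket flight, and planar bodies with body-fixed thrusters are treated in [9]. On an FWMR the same turn also deflects the velocity, because the wheels store momentum. The ratio of the two rotation angles governs the results below.

Under the assumptions of Section 3, the contributions are the following.

1. We find the sharp trade-off constant for the model of [1]. The same constant holds for the exact frictionless robot with $\sigma=1$ (Theorem 1).
2. For the exact model and large distances, we prove matching lower and upper bounds on the excess TV, for rational and for badly approximable $\sigma$. We also find the leading constant for every irrational $\sigma$, and the exponent of the excess for almost every $\sigma$ (Theorem 2).
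3. For routes with instantaneous stops, we prove that the gain over the model of [1] is unbounded, except for the frictionless robot with $\sigma=1$ (Theorem 3).
4. For one inertia ratio and no friction, we give an explicit single revolution that already yields a gain at moderate distances.

Sections 2 and 3 contain the preliminaries and the model. The theorems are proved in Section 4. Case studies follow in Section 5 and conclusions in Section 6.

## 2. Mathematical preliminaries

*Notations:* The plane is identified with $\mathbb C$. Positive constants $c,C$ may change from line to line. They may depend on the parameters $\sigma,b,b'$ and the norm of Section 3, but never on the target poses or their number. We write $F\asymp G$ for $cG\le F\le CG$.

An *input* is a right-continuous function of bounded variation on $[0,\infty)$ that vanishes from the settling time on. Fix $\chi\in\{0,1\}$ and put
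$$\mathrm{TV}(u)=\chi\|u(0)\|+\mathrm{Var}_{[0,\infty)}u .$$
The choice $\chi=0$ is the continuous-time form of the measure in [1], and is used in the abstract. The choice $\chi=1$ also charges for switching the motors on. For $t'\le t''$, the triangle inequality gives
$$\mathrm{TV}(u)\ge\chi\|u(t')\|+\mathrm{Var}_{[t',t'']}u+\|u(t'')\|. \tag{1}$$

Let $b\ge0$, with formulas at $b=0$ understood as limits. The function $\psi_{s'}(t)=(1-e^{b(t-s')})/b$ satisfies $-\dot\psi_{s'}+b\psi_{s'}=1$. Hence every Lipschitz $y$ that vanishes at both ends of an interval satisfies
$$\int y=\int\psi_{s'}\,(\dot y+by) \tag{2}$$
on that interval.

Define $s\in(0,1)$ by $\int_0^se^{bt}dt=\int_s^1e^{bt}dt$. Put $\psi=\psi_s$ and $g_*(t)=\operatorname{sgn}(s-t)$, and note that $|\psi(t)|\asymp|t-s|$ on $[0,1]$. The solution of $\dot y_*+by_*=g_*$, $y_*(0)=0$, is positive on $(0,1)$ and vanishes at $1$. Set
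$$A=\int_0^1y_*=\int_0^1|\psi|.$$

Next, let
$$P_+(z)=\int_0^z\frac{1-e^{-bt}}b\,dt,\qquad P_-(z)=\int_0^z\frac{e^{bt}-1}b\,dt .$$
Define $B(L)$ by $P_+^{-1}((1+\chi)B(L))+P_-^{-1}(2B(L))=L$, and put $B=B(1)$. For $b=0$ the constants are as follows.

| | $1/B$ | $(1+\chi)/A$ |
|---|---|---|
| $\chi=0$ | $6+4\sqrt2$ | $4$ |
| $\chi=1$ | $16$ | $8$ |

**Lemma 1.** *Let $h$ be a real input that vanishes for $t\ge1$. If $\dot y+by=h$ and $y(0)=y(1)=0$, then $\int_0^1|y|\le B\,\mathrm{TV}(h)$. Equality holds for some nonzero $y\ge0$. Moreover, $(1+\chi)/A<1/B$.*

*Proof.* Let $(t_-,t_+)$ be a component of $\{y\ne0\}$, of length $L$. By symmetry, assume $y>0$ there. Choose $s'$ with $P_+(s'-t_-)=(1+\chi)B(L)$ and $P_-(t_+-s')=2B(L)$. By (2) and then (1),
$$\int_{t_-}^{t_+}y\le B(L)\Big[(1+\chi)\sup_{(t_-,s')}h-2\inf_{(s',t_+)}h\Big]\le B(L)\,\mathrm{TV}(h).$$
The functions $P_\pm$ are convex and increasing, so $B(\cdot)$ is convex, with $B(0)=0$. It is therefore superadditive, and summing over the components proves the inequality.

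For equality, take the point $s'$ belonging to the interval $(0,1)$. Let $h=a_+$ before $s'$ and $h=-a_-$ after it, where $a_\pm>0$ and $\int_0^1e^{bt}h=0$. Then $\mathrm{TV}(h)=(1+\chi)a_++2a_-$, and (2) gives
$$B\,\mathrm{TV}(h)=\int_0^1y\le A\max(a_+,a_-)<\frac{A\,\mathrm{TV}(h)}{1+\chi}.\qquad\blacksquare$$

A number $\sigma$ has *type* $\varrho\ge1$ if $\operatorname{dist}(k\sigma,\mathbb Z)\ge ck^{-\varrho}$ for all integers $k\ge1$ and some $c>0$. Numbers of type 1, such as quadratic irrationals, are called *badly approximable*. By the Borel–Cantelli lemma, almost every number has every type $\varrho>1$.

Let $K(\epsilon)$ be the least integer $K\ge1$ such that every real number is within $\epsilon$ of $\{0,\sigma,\dots,K\sigma\}+\mathbb Z$. It is finite for irrational $\sigma$. If $\sigma=p/q$ in lowest terms, then $K(\epsilon)\le q$ for $\epsilon\ge1/q$. The next fact is classical; see [10] for this kind of transference.

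**Lemma 2.** *If $\sigma$ has type $\varrho$, then $K(\epsilon)\le C_\varrho\,\epsilon^{-\varrho}$ for $0<\epsilon\le1$.*

*Proof.* Put $Q=\lceil(2/\epsilon)^\varrho/c\rceil$. Dirichlet's theorem gives coprime $p,q$ with $1\le q\le Q$ and $|q\sigma-p|\le1/Q$. The type condition forces $q\ge2/\epsilon$. For $0\le k<q$, the number $k\sigma$ is within $1/q$ of $kp/q$. These numbers are therefore $2/q$-dense modulo 1. $\blacksquare$

## 3. Mathematical model of the FWMR

Let $x\in\mathbb C$ be the position, $\theta$ the heading, and $\nu=e^{-i\theta}\dot x$ the body velocity. As in [1], the robot has mass $m$, yaw inertia $I_z$, wheel inertia $I_m>0$ and wheel radius $r$. Its centre of mass is at the centre of the wheel rectangle, whose half-sides sum to $l$.

**Assumption 1.** Rolling is ideal and the rollers have no inertia. All wheels have the same viscous coefficient $D\ge0$. There is no disturbance or saturation.

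The wheel speeds are $\dot\rho=G(\operatorname{Re}\nu,\operatorname{Im}\nu,\dot\theta)^T$, where
$$G=\frac1r\begin{bmatrix}-1&1&l\\1&1&-l\\-1&1&-l\\1&1&l\end{bmatrix},\qquad G^TG=\frac4{r^2}\operatorname{diag}(1,1,l^2).$$
With wheel torques $\tau$, the Newton–Euler equations read
$$\big(m(\dot\nu+i\dot\theta\nu),\ I_z\ddot\theta\big)=G^T(\tau-D\dot\rho-I_m\ddot\rho).$$
Divide by $\tilde m=m+4I_m/r^2$ and $\tilde I=I_z+4I_ml^2/r^2$, respectively. Write $u=(f,\mu)\in\mathbb C\times\mathbb R$ for the corresponding rescaling of $G^T\tau$. This gives
$$\dot x=e^{i\theta}\nu,\qquad \dot\nu+i\kappa\dot\theta\nu+b\nu=f,\qquad \ddot\theta+b'\dot\theta=\mu, \tag{3}$$
where
$$\sigma=\frac{4I_m}{mr^2},\qquad \kappa=\frac1{1+\sigma},\qquad b=\frac{4D}{\tilde mr^2},\qquad b'=\frac{4Dl^2}{\tilde Ir^2}.$$

We call (3) the *exact model*. Setting $\kappa=0$ gives the *reduced model*. For $D=0$, the reduced model is precisely the state equation of [1], with $u=\bar\tau$. For $D>0$, it is the wheel equation of [1] in body coordinates, with the wheels numbered alike in the mass matrix and the Jacobian. The extra rotation matrix printed in the friction term of [1] does not follow from that equation and is omitted.

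**Assumption 2.** The norm defining TV satisfies $\|(f,\mu)\|\ge|f|$, and $\|(e_*,0)\|=1$ for some unit $e_*\in\mathbb C$.

This covers the sum of the three componentwise variations tabulated in [1]. It also covers $|f|+\ell|\mu|$ for any length $\ell>0$. After division by $r\tilde m/\sqrt2$, it covers $\sum_i|\tau_i|$ under the pseudo-inverse allocation of wheel torques.

**Problem statement.** The robot is at rest at the pose $(0,0)$. It must be at rest at time $T$ at a pose $(x_1,\theta_1)$ with $|x_1|=d$, the heading being taken modulo $2\pi$. Find the infimum $V$ of $\mathrm{TV}(u)$ over all inputs that achieve this.

We take $T=1$. The value for general $T$ is $T^{-2}$ times the value computed with $bT$ and $b'T$ in place of $b$ and $b'$.

## 4. Theoretical developments

Put $\phi=\kappa\theta$ and $w=e^{i\phi}\nu$. The translational part of the exact model becomes
$$\dot w+bw=e^{i\phi}f,\qquad \dot x=e^{i\sigma\phi}w. \tag{4}$$
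For a given heading, this system is complex linear.

In either model, the speed $y=|w|$ satisfies $|\dot y+by|\le|f|$ almost everywhere. By (2),
$$d\le\int_0^1y\le A\sup_{(0,1)}|f|. \tag{5}$$
Together with (1), this shows that the *excess*
$$X=V-(1+\chi)d/A$$
is nonnegative.

### 4.1. Cases in which turning does not help

**Theorem 1.** *Suppose that the model is the reduced one, or that the heading is kept constant, or that $(\sigma,b)=(1,0)$. Then every input achieving the transfer has*
$$\mathrm{TV}(u)\ge d/B.$$
*Equality is attained for the target $(de_*,0)$.*

*Proof.* In the first two cases, $\dot\nu+b\nu=f$. Apply Lemma 1 to $\operatorname{Re}(e^{-i\beta}\nu)$ and average over $\beta\in[0,2\pi]$. The mean of $|\operatorname{Re}(e^{-i\beta}z)|$ is $2|z|/\pi$, as in the Cauchy–Crofton formula. Applying this to $\nu$, to $f(0)$ and to the measure $df$ gives $d\le\int|\nu|\le B\,\mathrm{TV}(u)$.

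In the third case, put $z(t)=\int_0^te^{i\phi}$, so that $\dot w=\dot zf$ and $\dot x=\dot zw$. For $t',t''\in[0,1]$, define
$$Z(t)=\tfrac12\big(z(t)-z(t')\big)\big(z(t)-z(t'')\big).$$
Two integrations by parts, using $w(0)=w(1)=0$, give
$$x(1)=-\int_0^1\dot Zf\,dt=Z(0)f(0)-Z(1)f(1)+\int_{(0,1]}Z\,df. \tag{6}$$
Here $f(1)=0$ and $|Z(t)|\le\frac12|t-t'||t-t''|$.

- For $\chi=1$, take the Chebyshev nodes $t',t''=\frac12\mp\frac1{2\sqrt2}$. Then $|Z|\le1/16$.
- For $\chi=0$, take $t'=0$ and $t''=2\sqrt2-2$. Then $Z(0)=0$ and $|Z|\le1/(6+4\sqrt2)$.

In both cases (6) proves the bound. Equality is attained by the extremal of Lemma 1, run along $e_*$ at constant heading. $\blacksquare$

### 4.2. Lower bound analysis

From here through Section 4.4, the model is the exact one and $d\ge2$. In Lemmas 3–5, with $b,b'$ and the norm fixed, all constants are uniform for $\sigma$ in a compact subset of $(0,\infty)$.

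A small excess requires a nearly constant $f$. By (4), the robot must then reverse $e^{i\phi}$ while restoring $e^{i\sigma\phi}$. The next lemma measures how accurately and how quickly it must do so.

**Lemma 3.** *There is $\eta_0\in(0,A/2]$ with the following property. If $0<\eta\le\eta_0$ and some input achieves the transfer with $\mathrm{TV}(u)\le(1+\chi)d/(A-\eta)$, then there is an odd integer $k\ge1$ such that*
$$k\le Cd\eta^3,\qquad \operatorname{dist}(k\sigma,2\mathbb Z)\le C\sqrt{\eta\log(1/\eta)}. \tag{7}$$
*In particular, if no such $k$ exists, then $X\ge d\eta/A^2$.*

*Proof.* Put $a=d/(A-\eta)$ and $\zeta=\sqrt{\eta\log(1/\eta)}$. Divide $x,w,f$ by $a$, leaving $u$ and $\mu$ unscaled. Then $|f|\le1$ by (1), and $x(1)=(A-\eta)e$ for a unit complex number $e$.

*Step 1: the direction of $w$ is nearly constant around time $s$.* Let $g=e^{i\phi}f$, $h=\dot y+by$ and $R_1=1-g_*h\in[0,2]$. By (2),
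$$\eta=\int_0^1|\psi|R_1+\int_0^1\big(y-\operatorname{Re}(\bar e\,e^{i\sigma\phi}w)\big), \tag{8}$$
and both integrands are nonnegative. Splitting at $|t-s|=\sqrt\eta$ gives
$$\sup|y-y_*|\le\int_0^1R_1\le C\sqrt\eta .$$

Put $s_0=\min(s,1-s)/3$ and $W=[s-2s_0,s+2s_0]$. For small $\eta_0$, we have $y\ge c$ on $W$. There we can write $w=ye^{i\gamma}$ with $\gamma$ Lipschitz. With $R_2=|e^{i(\sigma\phi+\gamma)}-e|^2$, equation (8) gives
$$\int_W\big(|t-s|R_1+R_2\big)\le C\eta. \tag{9}$$
Since $g=e^{i\gamma}(h+iy\dot\gamma)$ and $|g|\le1$, almost everywhere on $W$ we have
$$y^2\dot\gamma^2\le|g-g_*e^{i\gamma}|^2\le2R_1. \tag{10}$$
Split again at $|t-s|=\sqrt\eta$. On the outer part, use the Cauchy–Schwarz inequality with the weight $|t-s|$. This gives $\int_W|\dot\gamma|\le C\zeta$.

*Step 2: the turn approximates an odd multiple of $\pi$.* By (9), we can choose $t_1\in[s-2s_0,s-s_0]$ and $t_2\in[s+s_0,s+2s_0]$ at which (10) holds and $R_1+R_2\le C\eta$. At these times $|f|\ge|h|\ge1-C\eta$. Inequality (1) therefore gives
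$$\mathrm{Var}_{[t_1,t_2]}u\le Ca\eta. \tag{11}$$
In particular, $|f(t_2)-f(t_1)|\le C\eta$.

Put $\Phi=\phi(t_2)-\phi(t_1)$. Then (10) and Step 1 give $e^{i\Phi}=-1+O(\zeta)$. The bounds on $R_2$ give $e^{i\sigma\Phi}=1+O(\zeta)$. Hence $|\Phi|=k\pi+O(\zeta)$ for an odd $k\ge1$ that satisfies the second inequality of (7).

*Step 3: the turn must be fast.* Put $\vartheta=\sigma(\phi-\phi(t_1))$, $\beta=\min(1,\sigma)$ and
$$\mathcal B=\{z\in\mathbb R:\operatorname{dist}(z,2\pi\mathbb Z)\ge\beta/2\}.$$
Every interval of length at least $2\beta$ has at least half of its measure in $\mathcal B$. On $[t_1,t_2]$ we have $|e^{i\vartheta}-1|\le\sqrt{R_2}+C\zeta$. By (9), for small $\eta_0$, the set
$$E=\{t\in[t_1,t_2]:\vartheta(t)\in\mathcal B\}$$
has measure at most $C_1\eta$, for a constant $C_1$.

Let $v=\max_{[t_1,t_2]}|\dot\vartheta|$. Since $|\vartheta(t_2)|\ge2\beta k$, the set $\vartheta(E)$ has measure at least $\beta k$. Thus
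$$v\ge\frac{\beta k}{C_1\eta}. \tag{12}$$

Take an interval $I\subset[t_1,t_2]$ of length $5C_1\eta$ that contains a point where $|\dot\vartheta|=v$. Suppose that $|\dot\vartheta|\ge v/2$ throughout $I$. Then $\vartheta(I)$ has length at least $v|I|/2\ge2\beta$. Half of it lies in $\mathcal B$, so $|E|\ge|I|/4>C_1\eta$, a contradiction. Consequently,
$$\operatorname*{ess\,sup}_{[t_1,t_2]}|\ddot\vartheta|\ge\frac v{10C_1\eta}.$$

On the other hand, $\ddot\vartheta+b'\dot\vartheta=\sigma\kappa\mu$. The mean of the left side over $[t_1,t_2]$ is $O(v)$. The oscillation of the right side is $O(a\eta)$ by (11). Hence $|\ddot\vartheta|\le C(v+a\eta)$.

For small $\eta_0$, the two estimates give $v\le Ca\eta^2$. Now (12) and $a\le2d/A$ give $k\le Cd\eta^3$. The last assertion follows from $1/(A-\eta)-1/A\ge\eta/A^2$. $\blacksquare$

### 4.3. Construction of the maneuvers

Call a step function $\phi_0$ a *profile with loss $\eta$* if:

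- it starts at $0$ and all its jumps lie in $[s/2,(1+s)/2]$;
- the solution of (4) with $\phi=\phi_0$, $f\equiv1$ and zero initial data has $w(1)=0$ and $|x(1)|\ge A-\eta$.

**Lemma 4.** *Always $X\le Cd$. If a profile has loss $\eta\ge0$ and jumps $\Delta_j$, then*
$$X\le C(d\eta+d^{2/3}S),\qquad S=1+\sum_j|\Delta_j|^{1/3}.$$
*Both bounds are achieved by inputs that are smooth on $[0,\infty)$.*

*Proof.* Translating during $[0,1/2]$ and then turning in place gives $X\le Cd$. We may therefore assume that $\eta$ and $\delta=d^{-1/3}S$ are small.

Let $x_0$ be the displacement of the profile. Choose $|\theta_0|\le\pi$ so that $e^{i\theta_0}e_*x_0$ is a positive multiple of $x_1$. Use the heading $\theta_0+\phi_0/\kappa$, with additional jumps of size at most $\pi$ at times $0$ and $1$ to meet the boundary headings.

Replace each jump, of size $\Delta$, by a rescaled copy of one fixed smooth ramp, of duration $(|\Delta|/d)^{1/3}$. Each ramp starts at its jump time, except the last, which ends at time $1$. Overlapping ramps are added. A ramp contributes at most $Cd^{2/3}|\Delta|^{1/3}$ to the variation of $\mu$. The total yaw cost is thus at most $Cd\delta$, and the heading has been altered on a set of measure at most $C\delta$.

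Let $\Pi$ equal $1$ on $[0,1-\delta]$ and decrease smoothly to $0$ at time $1$. Let $\Lambda\ge0$ be a fixed smooth bump supported in $[s/4,s/2]$, where the heading is constant. The translational input $e_*\Pi$ gives $w(1)=O(\delta)$. Hence $e_*(\Pi+\lambda\Lambda)$ gives $w(1)=0$ for some complex $\lambda=O(\delta)$. Its displacement is $e^{i\theta_0}e_*x_0+O(\delta)$.

Multiplying this input by a complex number $(d/|x_0|)(1+O(\delta))$ makes the displacement exactly $x_1$. The resulting input satisfies
$$\mathrm{TV}(u)\le\frac{(1+\chi)d}{A-\eta}+Cd\delta.\qquad\blacksquare$$

A single turn leaves a directional mismatch. We remove it by steering on many time scales before the turn, which recovers the logarithm in (7). The steering angle is a dyadic version of the classical linear tangent law [11].

**Lemma 5.** *There is $\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$ with $K(\epsilon)<\infty$ and $n=\lfloor\frac12\log_2(1/\epsilon)\rfloor$,*
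$$X\le C\Big(\frac{d\epsilon^2}n+d^{2/3}\sum_{j=0}^{n-1}K(2^{j/4}\epsilon)^{1/3}\Big).$$

*Proof. Step 1: acceleration.* Put $t_j=s-2^{-j}s/n$ for $0\le j<n$. Let $\lambda$ be real with $|\lambda|\le C_2\epsilon$, where $C_2=8\pi e^b/s$. Define $\alpha=0$ before $t_0$, and $\alpha=2^j\lambda$ on $[t_j,t_{j+1})$ for $j\le n-2$. From $t_{n-1}$ on, put $\alpha=2^{n-1}\lambda$. Since $4^n\le1/\epsilon$, a small $\epsilon_0$ ensures $|\alpha|\le1$ and $n\ge2$.

Solve $\dot w+bw=e^{i\alpha}$, $w(0)=0$, and write $w=ye^{i\gamma}$. The vector $w(t)$ is a positive combination of the earlier values of $e^{i\alpha}$, so $\gamma(t)$ lies between $0$ and $\alpha(t)$. It follows that $|\gamma|$ is nondecreasing and
$$h=\dot y+by=\cos(\alpha-\gamma)\ge1-\alpha^2/2>0.$$

Define $s'$ by $\int_0^{s'}e^{bt}h=\int_{s'}^1e^{bt}$. It is unique, is continuous in $\lambda$, and satisfies
$$\int_s^{s'}e^{bt}(1+h)=\int_0^se^{bt}(1-h).$$
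Therefore
$$0\le s'-s\le\tfrac12\int_0^s\alpha^2\le C\epsilon^22^n/n\le C\epsilon\,2^{-n}/n. \tag{13}$$
Put $t_n=s'$ and $I_j=[t_j,t_{j+1})$. Each $I_j$ has length at least $2^{-j-1}s/n$ and lies within $C2^{-j}/n$ of $s$.

We have
$$\operatorname{Im}w(s')=\sum_{j<n}\sin(2^j\lambda)\int_{I_j}e^{b(t-s')}dt .$$
This has the sign of $\lambda$ and modulus at least $e^{-b}s|\lambda|/4$. Also $|w(s')|\le1$. By the intermediate value theorem, $\gamma(s')$ takes every value in $[-2\pi\epsilon,2\pi\epsilon]$ as $\lambda$ varies.

*Step 2: braking.* Choose $0\le k_*\le K(\epsilon)$ with $k_*\sigma$ within $\epsilon$ of $-\sigma/2$ modulo 1. Then
$$\sigma(2k_*+1)\pi\equiv\xi\pmod{2\pi},\qquad|\xi|\le2\pi\epsilon.$$
Fix $\lambda$ so that $\gamma(s')=\gamma_1:=-\xi/(1+\sigma)$. Define
$$\phi_0=\begin{cases}0&\text{on }[0,t_0),\\2^j\lambda+2\pi k_j&\text{on }I_j,\\(2k_*+1)\pi+\gamma_1&\text{on }[s',1].\end{cases}$$
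The integers $0\le k_j\le K(2^{j/4}\epsilon)$ are chosen so that $\sigma\phi_0$ is within $2\pi\,2^{j/4}\epsilon$ of $2\pi\mathbb Z$ on $I_j$.

Now solve (4) with $\phi=\phi_0$ and $f\equiv1$. Up to time $s'$, the solution $w$ is that of Step 1. Afterwards $e^{i\phi_0}=-e^{i\gamma_1}$, so $\gamma=\gamma_1$ and $h=-1$. The definition of $s'$ gives $w(1)=0$. The choice of $\gamma_1$ gives $\sigma\phi_0+\gamma\equiv0\pmod{2\pi}$ on $[s',1]$, as on $[0,t_0)$.

*Step 3: the loss.* Using (2), (13) and $|\gamma|\le2\pi\epsilon$, we obtain
$$\begin{aligned}A-\operatorname{Re}x(1)&=\int_0^1|\psi|(1-g_*h)+\int_0^1y\big(1-\cos(\sigma\phi_0+\gamma)\big)\\&\le C\sum_{j<n}\Big(\frac{2^{-j}}n\Big)^2(2^j\epsilon)^2+C(s'-s)^2+C\sum_{j<n}\frac{2^{-j}}n\,2^{j/2}\epsilon^2\le\frac{C\epsilon^2}n .\end{aligned}$$
Thus $\phi_0$ is a profile with loss $C\epsilon^2/n$, and $S\le C\sum_{j<n}K(2^{j/4}\epsilon)^{1/3}$. Lemma 4 completes the proof. $\blacksquare$

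### 4.4. The optimal trade-off

**Theorem 2.** *Under Assumptions 1 and 2, the exact model has $V=(1+\chi)d/A+X$ with $X\ge cd^{2/3}$ for $d\ge2$. The following estimates hold uniformly in the target direction and heading. Fractions are in lowest terms.*

1. *If $\sigma$ is irrational, then $X=o(d)$ as $d\to\infty$.*
2. *If $\sigma$ is badly approximable, then $X\asymp(d^5/\log d)^{1/7}$.*
3. *If $\sigma$ has every type $\varrho>1$, as almost every $\sigma$ does, then $X=d^{5/7+o(1)}$.*
4. *If $\sigma=p/q$ with $p$ even, then $X\asymp d^{2/3}$.*
5. *If $\sigma=p/q$ with $p$ odd and $d\ge q^8$, then*
$$X\asymp\frac d{q^2\log(q+1)},$$
*with constants uniform for $\sigma$ in compact subsets of $(0,\infty)$.*

*Proof.* For $\eta=cd^{-1/3}$ with small $c$, the first inequality of (7) has no solution. Lemma 3 gives $X\ge cd^{2/3}$.

(1) Apply Lemma 5, let $d\to\infty$, and then let $\epsilon\to0$.

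(2) A solution of (7) would satisfy
$$c\le k^2\operatorname{dist}(k\sigma,\mathbb Z)^2\le Cd^2\eta^7\log(1/\eta).$$
This fails when $\eta$ is a small constant multiple of $(d^2\log d)^{-1/7}$, which proves the lower bound. Lemmas 2 and 5 give
$$X\le C\Big(\frac{d\epsilon^2}{\log(1/\epsilon)}+d^{2/3}\epsilon^{-1/3}\Big).$$
For large $d$, take $\epsilon=(\log^3d/d)^{1/7}$. For bounded $d$, use $X\le Cd$.

(3) With $\epsilon=d^{-1/7}$, Lemmas 2 and 5 give $X\le C_\varrho(d^{5/7}+d^{2/3+\varrho/21})$ for each $\varrho>1$. Conversely, fix $\delta>0$ and put $\eta=d^{-2/7-\delta}$. If $\varrho$ is close enough to $1$, then (7) would force $k^\varrho\operatorname{dist}(k\sigma,\mathbb Z)\to0$ as $d\to\infty$. Hence $X\ge cd^{5/7-\delta}$ for large $d$.

(4) Here $q$ is odd. The profile that jumps from $0$ to $q\pi$ at time $s$ has $e^{i\phi_0}=g_*$ and $e^{i\sigma\phi_0}=1$ almost everywhere. Its loss is zero, and Lemma 4 applies.

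(5) For odd $k$, the integer $kp$ is odd, so $\operatorname{dist}(k\sigma,2\mathbb Z)\ge1/q$. Thus (7) has no solution when $\eta$ is a small constant multiple of $1/(q^2\log(q+1))$. For the upper bound with large $q$, take $\epsilon=1/q$ in Lemma 5:
$$X\le C\Big(\frac d{q^2\log q}+d^{2/3}q^{1/3}\log q\Big).$$
For $d\ge q^8$, the second term is at most a constant times the first. For bounded $q$, use $X\le Cd$. $\blacksquare$

**Corollary 1.** *Fix $b,b'$ and the norm. The coefficient $\limsup_{d\to\infty}V/d$, as a function of $\sigma>0$, is discontinuous exactly at the fractions with odd numerator.*

*Proof.* It equals $(1+\chi)/A$ off those fractions, and exceeds this value by an amount of order $1/(q^2\log(q+1))$ on them. Along any convergent sequence of distinct fractions, $q\to\infty$. $\blacksquare$

### 4.5. Routes with many stops

Now prescribe poses at times $0,1,\dots,N$, with consecutive positions at distance $d\ge1$. At each of these times the robot must be at its pose with zero linear and angular velocity. It need not remain there, and the input must vanish only for $t\ge N$. Let $V_N$ be the infimum of $\mathrm{TV}(u)$ for this route.

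**Theorem 3.** *Under Assumptions 1 and 2, the following hold uniformly over all such routes.*

1. *In the exact model with $(\sigma,b)\ne(1,0)$, we have $V_N\asymp d+N$. The upper bound is achieved with $f$ constant on $[0,N)$.*
2. *In the reduced model, and in the exact model with $(\sigma,b)=(1,0)$, we have $V_N\asymp Nd$.*

*Proof. Lower bounds.* The equations are invariant under rigid motions of the plane, so consider a leg on $[0,1]$ starting at $(0,0)$. Let $v=\mathrm{Var}_{(0,1)}u$ and $F=\sup_{(0,1)}|f|$. The rest conditions give $\int_0^1e^{b't}\mu=0$ and $\int_0^1e^{bt}e^{i\phi}f=0$. The first identity gives $|\mu|\le Cv$, and hence $|\phi|\le Cv$. The second gives
$$F\le v+F\sup|\phi|.$$
Also $F\ge d/A$ by (5).

In the reduced model $\phi=0$, so $v\ge d/A$. If $(\sigma,b)=(1,0)$, then (6) with $t'=0$ and $t''=1$ gives $v\ge8d$. Summing over the legs proves the lower bound in part 2. Concatenating the elementary maneuvers of Lemma 4 proves its upper bound.

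In general, either $Cv>1/2$ or $F\le2v$, so $v\ge c$. Thus $V_N\ge cN$. By (1), also $V_N\ge d/A$. This proves the lower bound in part 1.

*Upper bound in part 1.* We show that there is $\epsilon_1>0$ with the following property. With $f\equiv1$, every pose with $|x_1|\le\epsilon_1$ and $|\theta_1|\le\pi$ is reached at rest at time $1$. The heading used is constant near both ends and is uniformly bounded in $C^3$. This suffices, since $f\equiv d/\epsilon_1$ then serves every leg, at a yaw cost of at most $C$ per leg. The argument uses averaging by highly oscillatory inputs, a standard device [12], followed by a degree argument.

For $z=(z_1,z_2)\in\mathbb C^2$, put
$$W(t)=z_1t+z_2t(1-t),\qquad a=\dot W+bW.$$
Restrict $z$ to a closed ball $\mathcal Z$ about $0$ on which $\sup_{[0,1]}|a|\le1/8$. If $\sigma\ne1$, put $c_0=\tilde a=1/8$. If $\sigma=1$, put $c_0=0$ and $\tilde a=a$. For large $\omega$, solve
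$$\dot\phi=\omega/H,\qquad\phi(0)=0,\qquad H=1+2\operatorname{Re}(\bar ae^{i\phi})+2c_0\cos\sigma\phi\ge\tfrac12 .$$

On expansion, $(e^{i\phi}-a)H$ and $(e^{i\sigma\phi}-\tilde a)H$ are finite sums of terms $P(t)e^{i\lambda\phi}$. Here $\lambda\ne0$ and $P$ is a polynomial with bounded coefficients. Since $1/H=\dot\phi/\omega$, integration by parts gives
$$\int_0^t(e^{i\phi}-a)=O(1/\omega),\qquad\int_0^t(e^{i\sigma\phi}-\tilde a)=O(1/\omega),$$
uniformly in $t$ and $z$. Integrating by parts in (4) now gives $w=W+O(1/\omega)$ and
$$(w(1),x(1))=\mathcal L(z)+O(1/\omega),\qquad\mathcal L(z)=\Big(z_1,\int_0^1\tilde aW\Big). \tag{14}$$

Replace $\phi$ by $\Xi\phi+(1-\Xi)\kappa\theta_1\Theta$. The smooth cutoff $\Xi$ vanishes near both ends and equals $1$ on $[1/\omega,1-1/\omega]$. The fixed smooth function $\Theta$ equals $0$ near time $0$ and $1$ near time $1$. The boundary conditions on the heading now hold. The change occurs on a set of measure $2/\omega$, so (14) remains valid, uniformly in $\theta_1$.

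Write $\mathcal L=(z_1,\mathcal L_2)$. Then
$$\mathcal L_2(0,z_2)=\begin{cases}z_2/48,&\sigma\ne1,\\bz_2^2/30,&\sigma=1.\end{cases}$$
Since $(\sigma,b)\ne(1,0)$, the homotopy $(z_1,\mathcal L_2(\lambda z_1,z_2))$, $0\le\lambda\le1$, vanishes only at $z=0$. Hence $\mathcal L$ has Brouwer degree $1$ or $2$ on $\mathcal Z$.

Put $\epsilon_1=\frac13\min_{\partial\mathcal Z}|\mathcal L|$, and fix $\omega$ so that the error in (14) is at most $\epsilon_1$. The endpoint map is continuous in $z$. By homotopy invariance of the degree, it takes every value $(0,x_1)$ with $|x_1|\le\epsilon_1$. With $\omega$ fixed, compactness of $\mathcal Z\times[-\pi,\pi]$ gives the uniform $C^3$ bound. $\blacksquare$

**Remark 1.** The lower bounds concern all inputs, so they apply to every feedback law that performs the task. The maneuvers for Theorem 2 are smooth, so they qualify as reference trajectories in the sense of [1]. A computed-torque tracking law for (3), started on such a reference, reproduces its input. We do not claim that one time-invariant feedback attains the bounds from all initial states.

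## 5. Case studies and discussions

### 5.1. Case 1: Point stabilization with one revolution

Take $D=0$, $\chi=0$, $\theta_1=0$ and the norm $|f|+\ell|\mu|$. Let $j_0=2.4048\ldots$ be the first positive zero of the Bessel function $J_0$, and let $\sigma=\pi/j_0-1\approx0.306$. Use a constant $f$ and the heading
$$\theta(t)=\pi(1-\cos\pi t).$$
Then $w(1)=fe^{ij_0}J_0(j_0)=0$, so the robot stops after one revolution. The Jacobi–Anger expansion gives
$$|x(1)|=\frac{2|f|}{\pi^2}\left|\sum_{n\ge1}\frac{(-i)^nJ_n(j_0)}n\int_0^\pi e^{-i(\pi-j_0)\cos t}\sin nt\,dt\right|.$$
To four decimals, the first four terms are $-0.9469i$, $0.2008i$, $0.0280i$ and $-0.0056i$. Since $|J_n(j_0)|\le(j_0/2)^n/n!$, the remaining terms total less than $0.011$. Hence $|x(1)|>|f|/7$.

The yaw input $\pi^3\cos\pi t$ has variation $3\pi^3$, including its final jump. After choosing $f$ to reach the target, we obtain for any settling time $T$
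$$\mathrm{TV}(u)\le(7d+3\pi^3\ell)/T^2.$$
For $d\ge20\ell$, this is below the bound $(6+4\sqrt2)d/T^2$ of Theorem 1. With $d=6.4$ m and $\ell=0.1$ m, the two numerators are about $54.1$ and $74.6$. The comparison depends only on $d/\ell$, so it does not require high speeds.

### 5.2. Case 2: Zig-zag motion with stops

Consider a warehouse zig-zag with an instantaneous stop at each corner. Without friction and at constant heading, each leg costs at least $8d/T^2$, which is Kaya's value [5]. By Theorem 3, a robot with $\sigma\ne1$ that may turn between corners pays a cost proportional to $d$ only once. Each further leg adds a cost bounded independently of $d$.

The exceptional ratio has a mechanical meaning. If $I_m$ includes the reflected rotor inertia, then $\sigma=1$ says that the drive inertia matches the translational load. For this frictionless robot, identity (6) shows that a constant $f$ returns the robot to its starting position whenever it stops.

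## 6. Conclusions

For ideal rest-to-rest motion with a free intermediate heading, we determined how far the trade-off observed in [1] can be improved. In the reduced model, the sharp constant is that of a straight move at constant heading. In the exact model, the constant at large distances depends on the arithmetic of the inertia ratio, and the typical excess has exponent $5/7$. Over many instantaneous stops, the gain is unbounded unless the robot is frictionless with $\sigma=1$.

For fractions with odd numerator, we found the exact leading constant only when $(\sigma,b)=(1,0)$. The other constants remain open, as do the effects of slip and saturation.
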